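# On Where Weighted Clustering Stops

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock and Nielsen made k-means resemble boosting by reweighting the points, after each round, against the last variation of their losses. This paper asks where that iteration goes. We show that a single cluster that stops exchanging points keeps the boosting bound away from zero, whatever the leveraging coefficients. When all clusters stop exchanging points, the centers converge, with no separation assumption. With exact reweighting and weights that do not vanish, the asymptotic ratio is −1/2 on every data set. The limit remembers the initialization: near a regular local optimum, the algorithm reaches the optimum in one round, leaves it, and ends with at least about 1/16 of its initial excess loss. Finally, the clusters need not stabilize. We build a run with two clusters that has period four and a positive advantage at every round.

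**Index Terms**—Clustering, k-means, boosting, information divergence, convergence, periodic orbits.

## 1 Introduction

Boosting reweights its examples so that the last hypothesis loses its advantage [1], [2]. Nock and Nielsen [3] carried this principle over to clustering, with the last *variation* of the pointwise losses in the role of the hypothesis. They proved that, under a weak clustering assumption, a product of normalization coefficients vanishes and takes with it the proportion of badly served points.

Their analysis takes the advantages as given. In an actual run, however, the weights move the centers, and this motion produces the next weights. Ordinary k-means stops at a fixed point after finitely many rounds [4]. Does weighted k-means converge, and if so, to what?

The smallest case already has a surprising answer. Take one cluster on the line, with mean $\bar x$, and start from a data point $\mu_0\ne\bar x$. The first round finds the optimum, $\mu_1=\bar x$. The decorrelation constraint of [3] then makes the next weighted mean equidistant from the last two centers. Hence

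$$\mu_{t+2}=\frac{\mu_t+\mu_{t+1}}2,\qquad \mu_t\longrightarrow \bar x+\frac{\mu_0-\bar x}{3}.$$

One third of the initial error comes back and stays. We prove four results for the general case.

1. If one cluster keeps the same points from some round on, the product of the normalization coefficients stays bounded away from zero (Theorem 1).
2. If all clusters do, the centers converge. With exact reweighting and nonvanishing weights, the ratio $-1/2$ above is universal (Theorem 2).
3. Near a regular local optimum, part of the initial error always survives. The excess loss can even be multiplied by a factor of the order of a condition number (Theorem 3).
4. With two clusters, the algorithm can cycle while the weak clustering assumption holds at every round (Theorem 4).

We know of no earlier convergence or nonconvergence result for this algorithm. The closest work concerns other weights. Semoglou, Likas, and Pavlopoulos [5] prove local convergence of a silhouette-weighted k-means, for well-separated clusters and a bounded temperature. Appert and Catoni [6] derive exponential weights from a robust criterion. In both cases, the weights are recomputed from the current centers, whereas those of [3] accumulate the whole past. The study of boosting as a dynamical system is due to Rudin, Daubechies, and Schapire [7], who exhibited cycles of AdaBoost. Wang [8] recently showed that AdaBoost need not approach any cycle. In an AdaBoost cycle, the exponential loss keeps decreasing. In ours, every pointwise loss returns to its initial value.

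Section 2 fixes the algorithm. Section 3 treats runs with stable clusters, Section 4 builds the cycle, and Section 5 lists what remains open.

## 2 Definitions and Preliminaries

Let $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\mathbb R^d$ have diameter $\Delta$, and let $\mathbf u$ be the uniform distribution on it. We write $D(\mathbf p\|\mathbf q)=\sum_i p_i\ln(p_i/q_i)$. The loss of $\mathbf x_i$ at round $t$ is $\ell_{t,i}=\min_j\|\mathbf x_i-\boldsymbol\mu_{t,j}\|^2$. The Gaussian loss used for k-means in [3] is an increasing affine function of this one and produces the same runs.

**Algorithm 1.** `Weighted k-means` [3]

**Input:** $\mathcal X$ and centers $\boldsymbol\mu_0=(\boldsymbol\mu_{0,1},\dots,\boldsymbol\mu_{0,k})$. Set $\mathbf w_0=\mathbf u$.

**for** $t=0,1,\dots$ **do**

1. Let $\mathcal C_{t,j}$ be the *cell* of points nearest to $\boldsymbol\mu_{t,j}$, with a fixed rule for ties. Let $W_{t,j}$ be its mass under $\mathbf w_t$, and let $\mathbf p_{t,j}$ be $\mathbf w_t$ conditioned on it.
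2. Let $\boldsymbol\mu_{t+1,j}$ be the mean of $\mathbf p_{t,j}$, and put $d_{t,i}=\ell_{t+1,i}-\ell_{t,i}$.
3. Choose $a_t$ and set $w_{t+1,i}=w_{t,i}\exp(a_td_{t,i})/Z_t$, where $Z_t$ normalizes.

Our $a_t$ is $-\hat c_t$ in [3]. The *advantage* is $\gamma_t=-\langle\mathbf w_t,\mathbf d_t\rangle$, and the weak clustering assumption is $\gamma_t>0$. Put $\bar d_t=\max_i|d_{t,i}|$ and $r_t=\gamma_t/\bar d_t$. We study two choices of $a_t$ from [3].

- The *exact rule* solves $\langle\mathbf w_{t+1},\mathbf d_t\rangle=0$. It is the Bregman projection that defines the method.
- The *closed-form rule* takes $a_t=\operatorname{artanh}(r_t)/\bar d_t$. It is the one used in the main experiments of [3].

Throughout, a *run* is one in which no cell becomes empty and every $a_t$ is finite.

For $\mathbf y,\mathbf z\in(\mathbb R^d)^k$, let $\langle\mathbf y,\mathbf z\rangle_t=\sum_jW_{t,j}\langle\mathbf y_j,\mathbf z_j\rangle$. Put $\boldsymbol\delta_t=\boldsymbol\mu_{t+1}-\boldsymbol\mu_t$. Moving the centers to the weighted means lowers the weighted loss by $\|\boldsymbol\delta_t\|_t^2$, and reassigning points cannot raise it. Thus

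$$\gamma_t\ge\|\boldsymbol\delta_t\|_t^2,\tag{1}$$

with equality if no point changes cell. If $\gamma_t=0$, then $\mathbf d_t=\mathbf 0$ and nothing moves again. We then set $a_t=r_t=0$ and say that the run *halts*.

We also use

$$f_t=\ln(1/Z_t),\qquad g_{t,i}=\ln\frac{w_{t+1,i}}{w_{t,i}}=a_td_{t,i}+f_t,\qquad \omega_t=\max_ig_{t,i}-\min_ig_{t,i}.$$

Both weight vectors sum to one, so $|g_{t,i}|\le\omega_t$. The next lemma collects standard facts. Its lower bound on $f_t$ comes from Lemma 4 of [3] and its proof.

**Lemma 1.** *Under either rule, $a_t\ge0$, $\;r_t^2/2\le f_t\le a_t\gamma_t$, and $D(\mathbf w_{t+1}\|\mathbf w_t)\le f_t$.*

**Proof.** Assume $\gamma_t>0$. Let $m(a)$ be the derivative of $\ln\sum_iw_{t,i}e^{ad_{t,i}}$. Then $m(0)=-\gamma_t$. Since $m'$ is a variance, $0\le m'\le\bar d_t^2-m^2$. It follows that $a_t\geq 0$ and that

$$m(a)\le\bar d_t\tanh(a\bar d_t-\operatorname{artanh}r_t),\qquad a\ge0.$$

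Integrating up to the closed-form coefficient gives $\ln Z_t\le\frac12\ln(1-r_t^2)\le-r_t^2/2$. The exact coefficient minimizes $Z_t$, so it satisfies the same bound. Under both rules $m(a_t)\le0$, whence $D(\mathbf w_{t+1}\|\mathbf w_t)=a_tm(a_t)+f_t\le f_t$. Jensen's inequality gives $f_t\le a_t\gamma_t$. □

## 3 Weighted k-Means on Stable Cells

### 3.1 A Lower Bound on the Product of the Normalization Coefficients

The starting point is a symmetry: on a stable cell, a move gains under the current weights exactly what it loses under the previous ones.

**Lemma 2.** *If $\mathcal C_{t,j}=\mathcal C_{t+1,j}$, then on this cell*

$$d_{t,i}=-2\langle\mathbf x_i-\boldsymbol\mu_{t+1,j},\boldsymbol\delta_{t,j}\rangle-\|\boldsymbol\delta_{t,j}\|^2.\tag{2}$$

*If $\mathcal C_{t-1,j}$ is also this cell, then $\langle\mathbf p_{t-1,j}+\mathbf p_{t,j},\mathbf d_t\rangle=0$.*

**Proof.** Expanding the squares gives (2). The means of $\mathbf p_{t,j}$ and $\mathbf p_{t-1,j}$ are $\boldsymbol\mu_{t+1,j}$ and $\boldsymbol\mu_{t+1,j}-\boldsymbol\delta_{t,j}$. The corresponding averages of (2) are $-\|\boldsymbol\delta_{t,j}\|^2$ and $+\|\boldsymbol\delta_{t,j}\|^2$. □

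Multiplicative updates are classically analyzed through the divergence to a fixed comparison distribution [9]. Lemma 2 lets us use the last two iterates instead.

**Theorem 1.** *Let the $a_t$ be arbitrary real numbers. Suppose that one cell $\mathcal C_{t,j}$ is the same for all $t\ge S$, and put*

$$\Phi_t=D(\mathbf p_{t-1,j}\|\mathbf p_{t,j})+2\ln(1/W_{t,j})\ \ge0,\qquad t>S.$$

*Then*

$$\Phi_t-\Phi_{t+1}=2f_t+D(\mathbf p_{t-1,j}\|\mathbf p_{t+1,j}).\tag{3}$$

*In particular, $\prod_{t=S+1}^TZ_t\ge\exp(-\Phi_{S+1}/2)$ for every $T>S$.*

**Proof.** Drop the index $j$. Lemma 2 gives $\langle\mathbf p_{t-1}+\mathbf p_t,\mathbf g_t\rangle=2f_t$. On the cell, $g_{t,i}=\ln(p_{t+1,i}/p_{t,i})+\ln(W_{t+1}/W_t)$. Therefore

$$2f_t=D(\mathbf p_{t-1}\|\mathbf p_t)-D(\mathbf p_{t-1}\|\mathbf p_{t+1})-D(\mathbf p_t\|\mathbf p_{t+1})+2\ln\frac{W_{t+1}}{W_t},$$

which is (3). Summing and using $\Phi_{T+1}\ge0$ gives the product bound. □

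Nothing is assumed about the other cells. The product $\prod_t Z_t$ is the boosting bound of [3, Lemma 9]. It can therefore tend to zero only if *every* cell changes infinitely often.

Under either rule, Lemma 1 shows that $\Phi_t$ is nonincreasing. One stable cell then gives

$$\sum_t r_t^2\le2\sum_tf_t<\infty,\qquad W_{t,j}\ge e^{-\Phi_{S+1}/2}\quad(t>S).\tag{4}$$

### 3.2 Convergence and Its Rate

Square summability does not imply convergence, so we need finer estimates for one round.

**Lemma 3.** *Under either rule, if the partition is the same at rounds $t-1$, $t$, and $t+1$, then $f_t\le\frac14e^{2\omega_{t-1}}f_{t-1}$.*

**Proof.** Let $\mathbf w'=\sum_jW_{t,j}\mathbf p_{t-1,j}$ and $\mathbf q=(\mathbf w_t+\mathbf w')/2$. By Lemma 2, $\langle\mathbf q,\mathbf d_t\rangle=0$. Hence

$$0\le D(\mathbf q\|\mathbf w_{t+1})=D(\mathbf q\|\mathbf w_t)-f_t.$$

The ratios $y_i=w'_i/w_{t,i}$ are at most $Y=e^{\omega_{t-1}}\ge1$. With $\varphi(y)=y\ln y-y+1$, we have

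$$\varphi\Big(\frac{1+y}2\Big)\le\frac{Y^2}4\,(y-1-\ln y),\qquad 0<y\le Y.$$

Indeed, both sides vanish with their first derivatives at $y=1$. Their second derivatives are $1/(2+2y)$ and $Y^2/(4y^2)$, and $y^2/(2+2y)\le Y^2/(2+2Y)\le Y^2/4$.

Averaging under $\mathbf w_t$ gives $D(\mathbf q\|\mathbf w_t)\le\frac{Y^2}4D(\mathbf w_t\|\mathbf w')$. The chain rule and Lemma 1 finish the proof:

$$D(\mathbf w_t\|\mathbf w')=\sum_jW_{t,j}D(\mathbf p_{t,j}\|\mathbf p_{t-1,j})\le D(\mathbf w_t\|\mathbf w_{t-1})\le f_{t-1}.\qquad\square$$

**Lemma 4.** *Under the exact rule, if the partition is the same at rounds $t$ and $t+1$, then*

$$f_t\ge\frac{a_t\gamma_t}{2+\omega_t},\qquad \gamma_{t+1}\ge\frac14e^{-\omega_t}\gamma_t.$$

**Proof.** Let $\psi(s)=\ln\sum_iw_{t,i}e^{sa_td_{t,i}}$. Since $\psi'(1)=0$, we have $\int_0^1\psi''=a_t\gamma_t$ and $\int_0^1s\psi''=f_t$. A third central moment is bounded in absolute value by the range times the variance, so $|\psi'''|\le\omega_t\psi''$ (compare [10]). Integration by parts gives

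$$2f_t-a_t\gamma_t=\int_0^1s(1-s)\psi'''\,ds\ge-\omega_t\int_0^1s\psi''\,ds=-\omega_tf_t.$$

This is the first inequality.

By (2), the constraint $\langle\mathbf w_{t+1},\mathbf d_t\rangle=0$ reads $2\langle\boldsymbol\delta_{t+1},\boldsymbol\delta_t\rangle_{t+1}=-\|\boldsymbol\delta_t\|_{t+1}^2$. Cauchy–Schwarz gives $\|\boldsymbol\delta_{t+1}\|_{t+1}^2\ge\|\boldsymbol\delta_t\|_{t+1}^2/4$. The second inequality follows from (1) and $W_{t+1,j}\ge e^{-\omega_t}W_{t,j}$. □

Given a partition, let $\mathcal V\subseteq(\mathbb R^d)^k$ be the product of the direction spaces of the affine hulls of its cells. Let $\Sigma_t$ be the block-diagonal operator whose blocks are the covariance matrices of the $\mathbf p_{t,j}$. It is self-adjoint for $\langle\cdot,\cdot\rangle_t$ and positive definite on $\mathcal V$. Writing $j(i)$ for the cell of $\mathbf x_i$, define

$$Q_t(\mathbf y)=\begin{cases}\sum_iw_{t,i}\langle\mathbf x_i-\boldsymbol\mu_{t+1,j(i)},\mathbf y_{j(i)}\rangle^2=\langle\mathbf y,\Sigma_t\mathbf y\rangle_t&\text{(exact rule)},\\[2pt] \max_i\,\langle\mathbf x_i-\boldsymbol\mu_{t+1,j(i)},\mathbf y_{j(i)}\rangle^2&\text{(closed-form rule)}.\end{cases}$$

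**Lemma 5.** *Suppose that the partition is the same at rounds $t$ and $t+1$, that $\min_iw_{t,i}\ge\eta>0$, and that $\boldsymbol\delta_t\in\mathcal V$ is nonzero and small enough. Then $a_t$ is finite, and*

$$a_t=\frac{\|\boldsymbol\delta_t\|_t^2}{4Q_t(\boldsymbol\delta_t)}+O(\|\boldsymbol\delta_t\|),\qquad \boldsymbol\delta_{t+1}=-2a_t\Sigma_t\boldsymbol\delta_t+O(\|\boldsymbol\delta_t\|^2).$$

*The threshold and the constants depend only on $\mathcal X$, the partition, and $\eta$.*

**Proof.** On $\mathcal V$, $Q_t(\mathbf y)$ lies between two positive constants times $\|\mathbf y\|^2$. For the exact rule, (2) gives, uniformly for bounded $a$,

$$\sum_iw_{t,i}d_{t,i}e^{ad_{t,i}}=-\|\boldsymbol\delta_t\|_t^2+4aQ_t(\boldsymbol\delta_t)+O(\|\boldsymbol\delta_t\|^3).$$

The left side increases with $a$, so its root exists and is as stated. For the closed-form rule, (2) gives $\bar d_t=2\sqrt{Q_t(\boldsymbol\delta_t)}+O(\|\boldsymbol\delta_t\|^2)$, and we expand $\operatorname{artanh}$.

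Finally, $p_{t+1,j,i}\propto p_{t,j,i}\exp(-2a_t\langle\mathbf x_i,\boldsymbol\delta_{t,j}\rangle)$. Expanding the mean of this distribution gives the second formula. □

**Theorem 2.** *Suppose that the partition is eventually constant, as it always is when $k=1$. Under either rule, $\sum_t\|\boldsymbol\delta_t\|<\infty$, so the centers converge to some $\boldsymbol\mu_\infty$. If the run does not halt, the following also hold.*

1. *Under the closed-form rule, the weights converge to a positive limit. Weights and centers are within $(1/2+o(1))^t$ of their limits.*
2. *Under the exact rule, either $\min_iw_{t,i}\to0$, or the weights converge to a positive limit and*

$$\boldsymbol\mu_{t+1}-\boldsymbol\mu_\infty=-\tfrac12(\boldsymbol\mu_t-\boldsymbol\mu_\infty)+o(\|\boldsymbol\mu_t-\boldsymbol\mu_\infty\|).\tag{5}$$

*In the latter case, $a_t\to1/(4\lambda)$, where $\lambda>0$ is an eigenvalue of the limiting covariance matrix of a cell.*

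**Proof.** We may assume that the run does not halt. Let the partition be constant from round $S$ on, and take $t>S$. Then $\boldsymbol\delta_t\in\mathcal V$.

*Closed-form rule.* By (4), $r_t\to0$, so $\omega_t\le2\operatorname{artanh}r_t\to0$. Lemma 3 gives $f_t\le(1/4+o(1))^t$. Lemma 1 then gives $\omega_t\le(1/2+o(1))^t$. The logarithms of the weights converge at this rate. So do the centers, which are smooth functions of the weights.

*Exact rule.* By (4), all cell masses exceed some $W>0$. The centers lie in the convex hull of $\mathcal X$, so $|d_{t,i}|\le2\Delta\|\boldsymbol\delta_{t,j(i)}\|$. With $K=4\Delta/\sqrt W$, we get $\omega_t\le Ka_t\sqrt{\gamma_t}$. Put $z_t=Kf_t/\sqrt{\gamma_t}$. Lemmas 3 and 4 yield

$$\frac{\omega_t}{2+\omega_t}\le z_t,\qquad z_{t+1}\le\frac12e^{5\omega_t/2}z_t.\tag{6}$$

Suppose first that $z_t>1/11$ for all $t>S$. Then $\sum_{t>S}\sqrt{\gamma_t}\le11K\sum_{t>S}f_t<\infty$, so $\sum_t\|\boldsymbol\delta_t\|<\infty$. If $\min_iw_{t,i}$ stayed bounded away from zero along a subsequence, Lemma 5 would give $a_t=O(1)$ along it. We would then have $z_t\le Ka_t\sqrt{\gamma_t}\to0$ along it, a contradiction. Hence $\min_iw_{t,i}\to0$.

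Suppose instead that $z_t\le1/11$ for some $t>S$. Then (6) gives $\omega_t\le1/5$ and $z_{t+1}\le\frac12e^{1/2}z_t\le\theta z_t$, where $\theta=5/6$. By induction, $z_t$ and $\omega_t$ are $O(\theta^t)$. The weights therefore converge to a positive limit at this rate, and $\boldsymbol\delta_t=O(\theta^t)$.

It remains to prove (5) in this second case. Let $\Sigma$ and $\langle\cdot,\cdot\rangle_*$ be the limits of $\Sigma_t$ and $\langle\cdot,\cdot\rangle_t$. Put $\mathbf y_t=\boldsymbol\delta_t/\|\boldsymbol\delta_t\|_*$ and $\rho_t=\langle\mathbf y_t,\Sigma\mathbf y_t\rangle_*$. The $\rho_t$ lie in a compact subset of $(0,\infty)$. Lemma 5 gives

$$a_t=\frac1{4\rho_t}+O(\theta^t),\qquad \frac{\boldsymbol\delta_{t+1}}{\|\boldsymbol\delta_t\|_*}=-\frac{\Sigma\mathbf y_t}{2\rho_t}+O(\theta^t).\tag{7}$$

This is a power iteration with summable errors. The moments $\langle\mathbf y_t,\Sigma^l\mathbf y_t\rangle_*$ are log-convex in $l$, so

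$$\rho_{t+1}=\frac{\langle\mathbf y_t,\Sigma^3\mathbf y_t\rangle_*}{\langle\mathbf y_t,\Sigma^2\mathbf y_t\rangle_*}+O(\theta^t)\ \ge\ \frac{\|\Sigma\mathbf y_t\|_*^2}{\rho_t}-O(\theta^t)=\rho_t+\frac{\|\Sigma\mathbf y_t-\rho_t\mathbf y_t\|_*^2}{\rho_t}-O(\theta^t).$$

Hence $\rho_t$ converges to some $\lambda>0$ and $\Sigma\mathbf y_t-\rho_t\mathbf y_t\to\mathbf 0$. In particular, $\lambda$ is an eigenvalue of $\Sigma$. By (7), $\boldsymbol\delta_{t+1}=-\boldsymbol\delta_t/2+o(\|\boldsymbol\delta_t\|)$. Summing the tail gives $\boldsymbol\mu_\infty-\boldsymbol\mu_t=\frac23\boldsymbol\delta_t+o(\|\boldsymbol\delta_t\|)$, and (5) follows. □

Conversely, if the centers converge and every point has a unique nearest limiting center, the partition is eventually constant. Apart from ties in the limit, the centers thus converge exactly when the partition stabilizes.

### 3.3 What Remains of the Initial Error

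Call $\boldsymbol\mu^*$ a *regular local optimum* if every point has a unique nearest center, every center is the unweighted mean of its cell, and every cell has a positive definite covariance matrix. In this subsection, $\Sigma$, $Q$, and $\langle\cdot,\cdot\rangle_*$ refer to these cells with uniform weights. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma$.

For small $\mathbf e$, the unweighted loss at $\boldsymbol\mu^*+\mathbf e$ exceeds the loss at $\boldsymbol\mu^*$ by exactly $\|\mathbf e\|_*^2$. Ordinary k-means removes this excess in one round. Define

$$H(\mathbf y)=\frac{\|\mathbf y\|_*^2}{2Q(\mathbf y)}\,\Sigma\mathbf y,\qquad \tau(\mathbf y)=\frac{\langle\mathbf y,\Sigma\mathbf y\rangle_*}{Q(\mathbf y)},$$

with $H(\mathbf 0)=\mathbf 0$. We have $\tau=1$ for the exact rule and $1/n\le\tau\le1$ for the closed-form rule.

**Theorem 3.** *Start either rule at $\boldsymbol\mu^*+\mathbf e$, where $\boldsymbol\mu^*$ is a regular local optimum and $\mathbf e\ne\mathbf 0$ is small enough. The partition never changes and, as $\mathbf e\to\mathbf 0$,*

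$$\boldsymbol\mu_\infty-\boldsymbol\mu^*=H(\mathbf e)-H^2(\mathbf e)+H^3(\mathbf e)-\cdots+o(\|\mathbf e\|),\tag{8}$$

*where $H^t$ is the $t$th iterate of $H$. The ratio $E(\mathbf e)$ of final to initial excess loss satisfies*

$$\frac{\tau(\mathbf e)^2}{16}-o(1)\le E(\mathbf e)\le\kappa+o(1).$$

*Under the exact rule, $E(\mathbf e)\to1/9$ along every eigenvector of $\Sigma$, and there is a direction along which the limit of $E(\mathbf e)$ exceeds $\kappa/64$.*

**Proof.** Consider first the iteration in which each point is forced to stay in its cell of $\boldsymbol\mu^*$, with its loss measured to the center of that cell. Lemmas 1–5 apply to it unchanged. We have $\boldsymbol\mu_1=\boldsymbol\mu^*$ and $\boldsymbol\delta_0=-\mathbf e$. Lemmas 5 and 1 give $f_0=O(\|\mathbf e\|^2)$.

We claim that $f_t\le3^{-t}f_0$ for all $t$. Suppose this holds up to round $t$. Lemma 1 and Pinsker's inequality give $\|\mathbf w_{s+1}-\mathbf w_s\|_1\le\sqrt{2\cdot3^{-s}f_0}$ for $s\le t$. Therefore, with constants independent of $t$,

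$$\mathbf w_{t+1}=\mathbf u+O(\|\mathbf e\|),\qquad \omega_t=O(\|\mathbf e\|),\qquad \boldsymbol\delta_{t+1}=O(3^{-t/2}\|\mathbf e\|).\tag{9}$$

For small $\mathbf e$, Lemma 5 shows that $a_{t+1}$ is finite, and Lemma 3 gives $f_{t+1}\le f_t/3$. This proves the claim. All centers thus stay within $O(\|\mathbf e\|)$ of $\boldsymbol\mu^*$, so the forced iteration is the true run.

Lemma 5 and (9) give $\boldsymbol\delta_{t+1}=-H(\boldsymbol\delta_t)+O(\|\mathbf e\|^2)$. The map $H$ is odd, homogeneous of degree one, and Lipschitz on the unit sphere, hence Lipschitz. For each fixed $t$, it follows that

$$\boldsymbol\delta_t=(-1)^{t+1}H^t(\mathbf e)+O(\|\mathbf e\|^2).\tag{10}$$

Let $M_l=\langle\mathbf e,\Sigma^l\mathbf e\rangle_*$ and $s_l=M_{l+1}/M_l$. The $s_l$ are nondecreasing and lie between the extreme eigenvalues of $\Sigma$. We can write $H^t(\mathbf e)=\beta_t\Sigma^t\mathbf e$, where $0<\beta_{t+1}/\beta_t\le1/(2s_{2t})$ because $\tau\le1$. Consequently

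$$\frac{\|H^t(\mathbf e)\|_*^2}{\|\mathbf e\|_*^2}\le4^{-t}\prod_{l<t}\frac{s_{2l+1}}{s_{2l}}\le4^{-t}\kappa.\tag{11}$$

The tail bounds (9) and (11) allow us to sum (10) over $t\ge1$, which proves (8). Call the series $\Psi(\mathbf e)$. By (11), $\|\Psi(\mathbf e)\|_*\le\sqrt\kappa\,\|\mathbf e\|_*$, which is the upper bound.

For $t\ge1$, the numbers $\langle H(\mathbf e),H^t(\mathbf e)\rangle_*$ are positive, and their successive ratios are at most $s_{t+1}/(2s_{2t})\le1/2$. Their alternating sum is thus at least half its first term. By Cauchy–Schwarz,

$$\|\Psi(\mathbf e)\|_*\ge\frac12\|H(\mathbf e)\|_*=\frac{\tau(\mathbf e)}4\,\frac{\sqrt{M_0M_2}}{M_1}\,\|\mathbf e\|_*.\tag{12}$$

Since $M_0M_2\ge M_1^2$, this proves the lower bound.

Now take the exact rule. Along an eigenvector, $H(\mathbf e)=\mathbf e/2$, so $\Psi(\mathbf e)=\mathbf e/3$. Finally, let $\mathbf e$ have components only on a smallest and a largest eigenvector, with squared norms in the ratio $\kappa:1$. This is the extremal case of the Kantorovich inequality, and $M_0M_2/M_1^2=(\kappa+1)^2/(4\kappa)>\kappa/4$. Inequality (12) gives the last assertion. □

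A regular local optimum therefore attracts none of the nearby initializations other than itself. When $\kappa\ge64$, the exact rule can finish with a larger loss than it started with, although Lemma 4 makes every advantage positive. The theorem is local, but it is consistent with Table 3 of [3], where weighted k-means ends with a larger loss than ordinary k-means in most runs.

## 4 A Run That Cycles

By Theorem 1, a lasting advantage requires all cells to exchange points forever. We now show that they can. The construction separates the design of a cycle of losses from the geometry that produces it.

### 4.1 From Losses to Data Sets

In this section, $i\in\{1,\dots,N\}$ indexes *types* of points, and rounds $s,t$ are taken modulo a period $P\ge2$.

**Lemma 6.** *Let $\mathbf q_0,\dots,\mathbf q_{P-1}$ be linearly independent positive distributions on the types. Let $\boldsymbol\xi_0,\dots,\boldsymbol\xi_{P-1}\in\mathbb R^N$, and let $\mathbf v_0,\dots,\mathbf v_{P-1}\in\mathbb R^{P-1}$ be affinely independent. Suppose that*

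$$R_{t,s}=\|\mathbf v_{t+1}-\mathbf v_s\|^2-\|\mathbf v_{t+1}-\mathbf v_t\|^2-\langle\mathbf q_t,\boldsymbol\xi_s-\boldsymbol\xi_t\rangle$$

*is positive whenever $s\ne t$. Then $\mathbb R^{2P}$ contains $P$ distinct pairs of centers $\boldsymbol\mu_t$, and $2P+2$ points of each type, such that for every $t$:*

1. *Each point has a unique nearest center in $\boldsymbol\mu_t$.*
2. *From $\boldsymbol\mu_t$ to $\boldsymbol\mu_{t+1}$, the loss of each point of type $i$ changes by $\xi_{t+1,i}-\xi_{t,i}$.*
3. *If the points of type $i$ share the mass $q_{t,i}$ equally, the cell of $\boldsymbol\mu_{t,j}$ has weighted mean $\boldsymbol\mu_{t+1,j}$.*

**Proof.** For a large $L$, put $\boldsymbol\nu_s=(\mathbf v_s,L)\in\mathbb R^P$, and take

$$\boldsymbol\mu_{s,1}=(\boldsymbol\nu_s,\mathbf 0),\qquad\boldsymbol\mu_{s,2}=(\mathbf 0,\boldsymbol\nu_s).$$

These $2P$ vectors form a basis. The *scores*

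$$\sigma_{s,j}(\mathbf x)=\|\mathbf x-\boldsymbol\mu_{s,j}\|^2-\|\mathbf x\|^2$$

are therefore a system of affine coordinates, and we may define a point by prescribing its scores.

Since the $\mathbf q_t$ are independent, there are $\mathbf b,\mathbf G_0,\dots,\mathbf G_{P-1}\in\mathbb R^N$ such that, for all $s,t$,

$$\begin{aligned}\langle\mathbf q_t,\mathbf b\rangle&=\|\mathbf v_{t+1}-\mathbf v_t\|^2-\|\boldsymbol\nu_{t+1}\|^2-\langle\mathbf q_t,\boldsymbol\xi_t\rangle,\\ \langle\mathbf q_t,\mathbf G_s\rangle&=\|\boldsymbol\nu_s\|^2+R_{t,s}-\langle\mathbf q_t,\boldsymbol\xi_s+\mathbf b\rangle.\end{aligned}$$

Each $\mathbf q_t$ sums to one, so we can take $\mathbf b+L^2\mathbf 1$ and $\mathbf G_s-2L^2\mathbf 1$ independent of $L$.

At each round $s$, a point of type $i$ receives a *label* in $\{1,2\}$ and a positive *gap*. Its score for the labeled center is $\xi_{s,i}+b_i$, and its other score is larger by the gap. This ensures properties 1 and 2.

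Fix $0<\eta<\min_{s\ne t}R_{t,s}$. Each type has the following points.

- For each round $l$, there is a *visitor* $l$. At round $l$, it has label 2 and gap $\eta$. At each round $s\ne l$, it has label 1 and gap $(P+1)R_{l,s}-\eta$.
- There is one *resident*, which always has label 1. Its gap at round $s$ is chosen so that the gaps of these $P+1$ points average $G_{s,i}$. This gap is positive for large $L$.
- Each of these points has a *mirror image*, with opposite labels and the same gaps. The mirror map exchanges the two halves of $\mathbb R^{2P}$.

At round $t$, cell 1 contains one point of each mirror pair. For $s\ne t$, exactly two of its points of each type have label 2 at round $s$: visitor $s$ and the mirror image of visitor $t$. Their gaps at round $s$ sum to $(P+1)R_{t,s}$. For $s=t$, there are no such points, and $R_{t,t}=0$. The weighted mean $\mathbf y$ of the cell thus satisfies, for every $s$,

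$$\begin{aligned}\sigma_{s,1}(\mathbf y)&=\langle\mathbf q_t,\boldsymbol\xi_s+\mathbf b\rangle+R_{t,s}=\|\mathbf v_{t+1}-\mathbf v_s\|^2-\|\boldsymbol\nu_{t+1}\|^2,\\ \sigma_{s,2}(\mathbf y)&=\langle\mathbf q_t,\boldsymbol\xi_s+\mathbf b+\mathbf G_s\rangle-R_{t,s}=\|\boldsymbol\nu_s\|^2.\end{aligned}$$

These are the scores of $\boldsymbol\mu_{t+1,1}$. Cell 2 follows by symmetry. □

### 4.2 An Example with Period Four

**Theorem 4.** *For each of the two rules, there are a finite set $\mathcal X\subset\mathbb R^9$ and two initial centers for which Algorithm 1, started from uniform weights, has period four. No tie occurs, and $\gamma_t\ge3$ at every round.*

**Proof.** *The weights.* Take four types $(h,h')\in\{-1,1\}^2$ and a small rational $\varepsilon>0$. Let $\pi(h,h')$ be $1$ if $h=h'$ and $\varepsilon$ otherwise. Define

$$q_t(h,h')\propto\pi(h,h')\,(1+\varepsilon)^{\alpha_th+\alpha'_th'},$$

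where $(\alpha_t,\alpha'_t)=(1,2),(-1,2),(-1,-2),(1,-2)$ for $t=0,1,2,3$. Up to scaling and ordering of rows and columns, the matrix of these distributions is a Kronecker product of two invertible $2\times2$ matrices. They are therefore linearly independent. Under $\mathbf q_t$, both $h$ and $h'$ have mean

$$m_t\varepsilon+O(\varepsilon^2),\qquad (m_0,m_1,m_2,m_3)=(3,1,-3,-1).\tag{13}$$

*The losses.* For $A\in[2,4]$ and $B\in[1/2,2]$, prescribe the variations

$$d_0=3-\frac{Ah}\varepsilon,\qquad d_1=-3-\frac{Bh'}\varepsilon,\qquad d_2=3+\frac{Ah}\varepsilon,\qquad d_3=-3+\frac{Bh'}\varepsilon.$$

They sum to zero, so $\boldsymbol\xi_0=\mathbf 0$ and $\boldsymbol\xi_{t+1}=\boldsymbol\xi_t+\mathbf d_t$ define a periodic sequence. By (13), $\gamma_0=3A-3+O(\varepsilon)$ and $\gamma_1=3+B+O(\varepsilon)$.

We choose $A$ and $B$ so that the rule maps $\mathbf q_t$ to $\mathbf q_{t+1}$. When $\mathbf d_t$ takes two values $x>0>-y$, the exact coefficient is

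$$\frac2{x+y}\operatorname{artanh}\frac{\gamma_t}{\sum_iq_{t,i}|d_{t,i}|}.$$

Both rules thus give $a_t=(1+O(\varepsilon))\gamma_t/\bar d_t^2$, uniformly in $A$ and $B$, and $a_t$ is continuous in these parameters. Rounds 0 and 1 require $a_0A/\varepsilon=2\ln(1+\varepsilon)$ and $a_1B/\varepsilon=4\ln(1+\varepsilon)$. These are two separate equations,

$$3-3/A=2+O(\varepsilon),\qquad 1+3/B=4+O(\varepsilon).$$

For small $\varepsilon$, the intermediate value theorem gives exact solutions $A=3+O(\varepsilon)$ and $B=1+O(\varepsilon)$. Rounds 2 and 3 follow by the symmetry $(h,h')\mapsto(-h,-h')$. The advantages alternate between $6+O(\varepsilon)$ and $4+O(\varepsilon)$.

*The geometry.* Let $\sqrt2\,\mathbf v_t$, for $t=0,1,2,3$, be

$$(0,0,0),\quad(3,1,0),\quad(3,0,\sqrt3),\quad(0,1,\sqrt3).$$

These points are affinely independent. The squared distance $\|\mathbf v_{t+1}-\mathbf v_t\|^2$ is 5 for even $t$ and 2 for odd $t$, and $\|\mathbf v_{t+2}-\mathbf v_t\|^2=6$. Together with (13), this gives Table 1.

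**TABLE 1.** Limits as $\varepsilon\to0$, for $s=t+1,\ t+2,\ t+3$

| | $\langle\mathbf q_t,\boldsymbol\xi_s-\boldsymbol\xi_t\rangle$ | $\Vert\mathbf v_{t+1}-\mathbf v_s\Vert^2-\Vert\mathbf v_{t+1}-\mathbf v_t\Vert^2$ | $R_{t,s}$ |
|---|---|---|---|
| $t$ even | $-6,\ -12,\ 0$ | $-5,\ -3,\ 1$ | $1,\ 9,\ 1$ |
| $t$ odd | $-4,\ 2,\ 0$ | $-2,\ 3,\ 4$ | $2,\ 1,\ 4$ |

For small $\varepsilon$, Lemma 6 therefore supplies 40 points in $\mathbb R^8$. Points of one type have equal loss variations, so they keep equal weights. By induction, the run started from $\boldsymbol\mu_0$ with type masses $\mathbf q_0$ has centers $\boldsymbol\mu_t$ and type masses $\mathbf q_t$ at every round.

*The uniform start.* We duplicate points, as is done for AdaBoost in [8]. Since $\mathbf q_0$ is rational, there is a positive integer $M$ that makes every $Mq_{0,i}$ an integer. Replace each point of type $i$ by $2Mq_{0,i}$ copies. Give all copies distinct ninth coordinates, arranged in opposite pairs for each original point, and give the centers ninth coordinate zero.

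The new coordinate adds a constant to the loss of each copy, so it changes neither the cells nor the variations. Copies of one point keep equal weights, so the centers keep ninth coordinate zero. The uniform distribution now has type masses $\mathbf q_0$, and the run is the required cycle. □

On this run, $\prod_tZ_t$ vanishes exponentially by Lemma 1, yet every loss returns to its initial value every four rounds. This is compatible with [3], whose direct comparisons with the initial loss assume constant or monotone coefficients. Here the coefficients alternate, in a ratio close to 6. Some variation is necessary: with a constant coefficient, summing $\mathbf g_t$ over a period would give $\sum_tf_t=0$.

## 5 Conclusion

In weighted k-means, a lasting advantage can come only from points that keep changing clusters. One stable cell keeps the boosting bound away from zero. A stable partition forces convergence and, near a regular local optimum, the limit retains part of the initial error. Perpetual exchanges are possible as soon as $k=2$, and they need not improve anything.

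Three questions remain open. We have not determined whether the alternative $\min_iw_{t,i}\to0$ in Theorem 2 ever occurs. The centers converge in that case too, but we prove no rate. We do not claim that the cycle of Theorem 4 attracts nearby runs, and it would be interesting to know whether any cycle does. Finally, Lemma 2 relies on hard memberships and squared distances, so our results do not cover the weighted fuzzy k-means, EM, and harmonic means algorithms of [3].
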